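# Online Structured Prediction with Few Random Bits and a One-Bit Learner for Online Multiclass Classification with Logistic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue, Bao, Tsuchiya, and Oki (2024) obtained finite surrogate regret in online structured prediction with a decoder that draws fresh randomness in every round. We determine how much randomness this guarantee requires. If the Fenchel–Young loss leaves a surrogate gap $a<1/2$, the learner need only choose once among $\lfloor 1/a\rfloor$ deterministic strategies, regardless of the horizon and the output space. Confidence $1-\delta$ takes $\lceil(\lfloor 1/a\rfloor-1)/\delta\rceil$ strategies. Both numbers are exactly optimal in the worst case. With $r(t)$ random bits available by round $t$, the surrogate regret can be kept bounded almost surely if and only if $\sum_t2^{-r(t)}/t<\infty$, while an adaptive adversary forces linearly many bits. The main tool is *committee decoding*, a local search that needs a dimension-free number of optimization calls. For multiclass classification with the logistic loss, a single coin flip gives surrogate regret $1.05\|U\|_{\mathrm F}^2$, improving on their $2.35\|U\|_{\mathrm F}^2$. For the binary logistic loss, the almost-sure threshold is about $\log_2\log\log t$ bits, and an adaptive adversary forces $\Theta(\sqrt T)$ bits, with a sharp constant.

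## 1 Introduction

In structured prediction, a learner maps inputs to a finite set $\mathcal Y$ of combinatorial objects, such as label sets or rankings. It usually fits score vectors with a convex surrogate loss $S$ and then decodes them into outputs, which are judged by a target loss $L$. In the online version, the learner sees $x_t$, plays $\hat y_t\in\mathcal Y$, and then observes the true output $y_t$. Its *surrogate regret* against a linear estimator $U$ is
$$\mathcal R_T(U)=\sum_{t=1}^TL(\hat y_t;y_t)-\sum_{t=1}^TS(Ux_t;y_t).$$

For multiclass classification, Van der Hoeven (2020) proved bounds on this quantity that are *finite*, that is, independent of $T$. Sakaue et al. (2024) extended them to structured outputs and Fenchel–Young losses. Their randomized decoding has expected target loss at most $(1-a)S$ for an explicit $a>0$, and this gap pays for learning the estimator. They also observed that deterministic decoding may leave no gap.

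That observation shows that some randomness is useful, but not how much is needed. Their learner samples from a new distribution with real-valued probabilities in each round, and their high-probability bound relies on these draws being fresh. Since the regret is finite, it is natural to ask whether the randomness can be finite too.

We answer this question for four kinds of guarantee. A *seed* is one of the deterministic strategies among which the learner chooses at the start, so $r$ bits give $2^r$ seeds. Each entry below is both sufficient and necessary.

| Finite surrogate regret | Fenchel–Young losses with gap $a<1/2$ | Base-2 logistic loss, $\lVert U\rVert_{\mathrm F}\le B$ |
|---|---|---|
| in expectation | $\lfloor1/a\rfloor$ seeds | 1 bit |
| with probability $1-\delta$, for each $T$ | $\lceil(\lfloor1/a\rfloor-1)/\delta\rceil$ seeds | $\lceil\log_2(1/\delta)\rceil$ bits |
| almost surely, for all $T$ at once | $\sum_t\frac{2^{-r(t)}}{t}<\infty$ | $\sum_t\frac{2^{-r(t)}}{t\ln t}<\infty$ |
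| in expectation, adaptive adversary | $\Theta(T)$ bits | $\frac{\sqrt2}{\ln2}B\sqrt T\pm O(1)$ bits |

The first three rows concern oblivious adversaries. In the middle column, necessity in the first two rows is for the worst problem with gap $a$. In the last two rows, it holds for every problem on which deterministic decoding strictly fails.

The upper bounds in that column rest on *committee decoding* (Section 3). Given a score vector and arbitrary weights of size at most $1/m$, it assigns one output to each weight so that the weighted target loss is at most $(1+1/m)(1-a)S$. This holds for every norm and needs no affinity of the target loss. Because the weights are arbitrary, we can shift them toward seeds that have been unlucky. This deterministic balancing takes the place of concentration (Section 4).

The logistic loss lies exactly at the boundary where deterministic decoding starts to fail, and Section 5 shows that it behaves differently. Our upper bounds for it hold for any number of classes, and the matching lower bounds use two classes.

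### 1.1 Additional Related Work

**Surrogate gaps and decoding.** Surrogate regret has been studied under feedback graphs (Van der Hoeven et al., 2021), bandit and delayed feedback (Shibukawa et al., 2025), and non-stationarity (Sakaue et al., 2025). Gopalan et al. (2026) characterize the best randomized rounding factor between two losses through their entropy functions. These works do not restrict the decoder's randomness, and we know of no earlier bounds on the randomness needed for finite surrogate regret.

**Limited randomness.** Online algorithms with boundedly many random bits are called *barely random* (Reingold et al., 1994). The closest result is due to Cosson and Massoulié (2024): for metrical task systems on $n$ points, $n^2/\varepsilon$ seeds preserve the expected competitive ratio up to $1+\varepsilon$. Rounding a decoder's distribution in that spirit would give a guarantee in expectation, with a number of seeds that grows with the size of the support. Our counts are dimension-free, exact, and also cover tail bounds. The case $m=1$ of our factor $1+1/m$ parallels the classical factor of two between deterministic and randomized mistake bounds (see Filmus et al., 2023). Our adaptive lower bounds use the entropy argument for repeated games (Neyman and Okada, 2000; Gossner and Vieille, 2002).

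**Techniques.** Objectives that add pairwise diversity to a score appear in diverse $M$-best inference (Batra et al., 2012). Cevallos et al. (2017) prove $1-O(1/k)$ guarantees for local search on diversity objectives with distances of negative type. The proof of Lemma 3.1 uses the idea of pipage rounding (Ageev and Sviridenko, 2004). Exponential weights on a capped simplex are standard (Warmuth and Kuzmin, 2008; Barak et al., 2009), and we run them over the learner's own seeds. Section 5 adapts the perceptron analysis (Novikoff, 1962; Mohri and Rostamizadeh, 2013).

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, let $\triangle^k$ be the probability simplex, and let $\triangle^k_m=\{w\in\triangle^k:\max_iw_i\le1/m\}$ for integers $k\ge m\ge1$. We write $\mathrm e_i$ for standard basis vectors and $H$ for Shannon entropy in bits. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and $\kappa>0$ with $\|\cdot\|_2\le\kappa\|\cdot\|$.

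### 2.1 Problem Setting

The output set $\mathcal Y\subset\mathbb R^d$ is finite, and $L:\mathcal Y\times\mathcal Y\to[0,M]$. Inputs lie in the unit ball of a Hilbert space, and $\|U\|_{\mathrm F}$ is the Frobenius (Hilbert–Schmidt) norm. Some lower bounds use orthonormal inputs, and for these the space is $\ell_2$.

A *learner with $k$ seeds* draws $i\in[k]$ once and is deterministic afterwards. Our algorithms draw $i$ uniformly. A learner has *budget* $r(\cdot)$, a non-decreasing function with values in $\{0,1,2,\dots\}$, if $\hat y_t$ is determined by $x_1,y_1,\dots,x_t$ and the first $r(t)$ bits of a uniformly random string.

The adversary knows the learner's algorithm but not its bits. Unless stated otherwise, it is *oblivious* and fixes the sequence in advance. An *adaptive* adversary may choose $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$.

### 2.2 Fenchel–Young Loss

Let $\Omega$ be continuous on $\operatorname{conv}(\mathcal Y)$, equal to $+\infty$ elsewhere, and $\lambda$-strongly convex:
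$$\Omega(su+(1-s)v)\le s\Omega(u)+(1-s)\Omega(v)-\tfrac\lambda2s(1-s)\|u-v\|^2\qquad(s\in[0,1]).$$
Its Fenchel–Young loss (Blondel et al., 2020) is $S(\theta;y)=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle$, where $\Omega^*$ is the convex conjugate. Write $S_t(W)=S(Wx_t;y_t)$. The following assumption is in force throughout.

**Assumption 2.1.** There are $a\in(0,1)$ and a symmetric function $D$ such that, for all $y,y'\in\mathcal Y$,
$$L(y';y)\le D(y',y)\le(1-a)\tfrac\lambda4\|y'-y\|^2 .$$

Sakaue et al. (2024) assume that distinct outputs are at distance at least $\nu$, that $L$ is affine with $L(y';y)\le\gamma\|y'-y\|$, and that $\lambda>4\gamma/\nu$. These conditions imply Assumption 2.1 with $D(y',y)=\frac\gamma\nu\|y'-y\|^2$ and their own gap $a=1-\frac{4\gamma}{\lambda\nu}$.

We learn the estimator as they do, by online gradient descent (OGD) started at $W_1=0$.

**Proposition 2.2.** For $\alpha\in(0,1)$, OGD on $S_1,S_2,\dots$ with learning rate $\eta=\alpha\lambda/(2\kappa^2)$ satisfies
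$$\Big(1-\frac\alpha2\Big)\sum_{t=1}^TS_t(W_t)\le Q_T:=\inf_U\Big\{\sum_{t=1}^TS_t(U)+\frac{\kappa^2\|U\|_{\mathrm F}^2}{\lambda\alpha}\Big\}.$$

*Proof.* Let $\mu$ maximize $\langle\theta,\cdot\rangle-\Omega$. Then $\nabla S(\theta;y)=\mu-y$, and strong concavity gives $S(\theta;y)\ge\frac\lambda2\|\mu-y\|^2$. Hence $\|\nabla S_t(W_t)\|_{\mathrm F}^2\le\frac{2\kappa^2}\lambda S_t(W_t)$. Substitute this into the standard bound (Orabona, 2023, Theorem 2.13)
$$\sum_t\big(S_t(W_t)-S_t(U)\big)\le\frac{\|U\|_{\mathrm F}^2}{2\eta}+\frac\eta2\sum_t\|\nabla S_t(W_t)\|_{\mathrm F}^2.\qquad\square$$

### 2.3 Examples

In each example, $D=L$, and both $\Omega$ and $D(\cdot,y)$ agree on $\mathcal Y$ with affine functions.

**Multiclass classification.** Let $\mathcal Y=\{\mathrm e_1,\dots,\mathrm e_d\}$ with the 0-1 loss and the $\ell_2$-norm. The choice $\Omega=\frac\lambda2\|\cdot\|_2^2$ with $\lambda=2/(1-a)$ has gap $a$. We call this the *sparsemax problem*.

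**Multilabel classification.** Let $\mathcal Y\subseteq\{0,1\}^d$ with the Hamming loss $\frac1d\|y'-y\|_2^2$. The SparseMAP regularizer $\frac\lambda2\|\cdot\|_2^2$ with $\lambda>4/d$ gives $a=1-4/(\lambda d)$.

**Ranking.** Let $\mathcal Y$ be the $n\times n$ permutation matrices, with $L(y';y)=\frac1{2n}\|y'-y\|_1\le\frac1{8n}\|y'-y\|_1^2$. The regularizer $\frac1\rho\sum_{ij}y_{ij}\ln y_{ij}$ is $\frac1{n\rho}$-strongly convex in the $\ell_1$-norm (see Sakaue et al., 2024, Section 2.3). For $\rho<2$, this gives $a=1-\rho/2$.

## 3 Committee Decoding

Fix $\theta\in\mathbb R^d$ and $w\in\triangle^k_m$. Put
$$f(y)=\langle\theta,y\rangle-\Omega(y),\qquad K=\frac{D}{1-a},\qquad h=\frac m{m+1},$$
so that $S(\theta;y)=\Omega^*(\theta)-f(y)$. A *committee* is a tuple $(y^1,\dots,y^k)\in\mathcal Y^k$. Its potential rewards both high scores and disagreement:
$$\Phi=\underbrace{\sum_iw_if(y^i)}_{F}+h\underbrace{\sum_{i<j}w_iw_jK(y^i,y^j)}_{P}.$$
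Let $g_i\ge0$ be the largest increase in $\Phi$ obtainable by changing $y^i$ alone. We call $g=\sum_ig_i$ the *defect*.

**Algorithm 1: Committee decoding**

1. Set every $y^i$ to the same maximizer of $f$ over $\mathcal Y$.
2. While $g>0$, make the single-member change that increases $\Phi$ the most.
3. Return $(y^1,\dots,y^k)$.

The algorithm terminates because $\mathcal Y^k$ is finite. Its analysis uses a form of Jensen's inequality that follows from the variance identity for Euclidean norms, but holds with the same constant for every norm.

**Lemma 3.1.** If $Y,Y'$ are independent with the same law $p$ on $\mathcal Y$, then $\mathbb E\,\Omega(Y)-\Omega(\mathbb EY)\ge\frac\lambda4\mathbb E\|Y-Y'\|^2$. Consequently,
$$\Omega^*(\theta)\ge\mathbb Ef(Y)+\mathbb EK(Y,Y').\tag{1}$$

*Proof.* Let $J(p)=\Omega(\sum_yp_yy)+\frac\lambda4\sum_{y,y'}p_yp_{y'}\|y-y'\|^2$. Move mass $s$ from an output $y'$ to another output $y$. As a function of $s$, the first term is $\frac\lambda2\|y-y'\|^2s^2$ plus a convex function. The second is $-\frac\lambda2\|y-y'\|^2s^2$ plus an affine function. Thus $J$ is convex along this segment of the simplex.

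If $y$ and $y'$ are in the support of $p$, both endpoints of the segment have smaller support. Induction on the size of the support gives $J(p)\le\sum_yp_y\Omega(y)$, which is the first claim. For (1), use $\Omega^*(\theta)\ge\langle\theta,\mathbb EY\rangle-\Omega(\mathbb EY)$ and $K(y,y')\le\frac\lambda4\|y-y'\|^2$. $\square$

The next lemma is the main technical result.

**Lemma 3.2.** For every committee with defect $g$ and every $y\in\mathcal Y$,
$$\sum_iw_iL(y^i;y)\le(1-a)\Big[\Big(1+\frac1m\Big)S(\theta;y)+g\Big].$$

*Proof.* Let $A=\sum_iw_iK(y^i,y)$. We first add $y$ to the committee. Apply (1) to the law that puts mass $hw_i$ on each $y^i$ and mass $1-h$ on $y$. Since $K$ is symmetric and vanishes on the diagonal, subtracting $f(y)$ and dividing by $h$ gives
$$S(\theta;y)/h\ge F-f(y)+2hP+2(1-h)A.\tag{2}$$
We next substitute $y$ for member $i$, which shows
$$g_i\ge w_i\big(f(y)-f(y^i)\big)+hw_i\sum_{j\ne i}w_j\big(K(y,y^j)-K(y^i,y^j)\big).$$
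Sum over $i$. Each $K(y,y^j)$ receives the coefficient $hw_j(1-w_j)\ge hw_j(1-1/m)$, so
$$g\ge f(y)-F-2hP+h(1-1/m)A.\tag{3}$$
We have $2(1-h)+h(1-1/m)=1$, so adding (2) and (3) yields $A\le S(\theta;y)/h+g$. Finally, $L\le(1-a)K$. $\square$

From now on, let
$$m^*=\lfloor1/a\rfloor,\qquad\alpha=1-(1-a)(1+1/m).$$
Then $\alpha>0$ exactly when $m\ge m^*$, which we assume. The output of Algorithm 1 satisfies
$$\sum_iw_iL(y^i;y)\le(1-\alpha)S(\theta;y)\qquad\text{for all }y\in\mathcal Y.\tag{4}$$

**Necessity of the factor $1+1/m$.** Take the sparsemax problem with $m+1$ classes, $k=m$, and $\theta=0$. Every committee omits some class. If that class is the truth, the weighted loss is $1$, while $(1-a)S=m/(m+1)$.

### 3.1 Implementation of Committee Decoding

In the examples of Section 2.3, computing $g_i$ takes one linear optimization over $\mathcal Y$. The search can also be stopped early.

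**Proposition 3.3.** Run at most $n=\lceil2k/\alpha\rceil$ iterations of Algorithm 1, and return the committee with the smallest defect computed. This takes at most $kn+1$ optimizations over $\mathcal Y$, and (4) holds with $\alpha/2$ in place of $\alpha$.

*Proof.* Fix $y$. Initially $\Phi\ge f(y)$, and (1) gives $\Phi\le F+2P\le\Omega^*(\theta)$ throughout. The total increase is therefore at most $S(\theta;y)$. An iteration that starts with defect $g$ gains at least $g/k$. Hence the smallest defect is at most $kS(\theta;y)/n\le\frac\alpha2S(\theta;y)$, and Lemma 3.2 applies. $\square$

For $k=m=\lceil2/a\rceil$, we have $\alpha\ge a/2$, so $O(a^{-3})$ calls suffice. The Frank–Wolfe implementation of Sakaue et al. (2024, Section 3.1) typically has a bound of $O(d^2\ln(d/\varepsilon))$ iterations for accuracy $\varepsilon$.

The gradient step needs no further calls. Let $\mathcal Y_t$ consist of $y_t$ and the at most $n+1$ outputs that entered a committee in round $t$. Restricting $\Omega$ to $\operatorname{conv}(\mathcal Y_t)$ generates a loss $\tilde S_t\le S_t$. For $y=y_t$, we used (1) only for laws on $\mathcal Y_t$, so Propositions 2.2 and 3.3 both hold for $\tilde S_t$. We may thus run OGD on $\tilde S_t$, whose gradient comes from a convex program in at most $n+2$ variables. All upper bounds in the next section then hold with $\alpha/2$ in place of $\alpha$.

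## 4 Randomness Bounds for Online Structured Prediction

The learner simulates all $k$ seeds and follows one of them. Seeds with large past loss receive more weight, so that (4) protects them more.

**Algorithm 2: Learning with $k\ge m$ seeds**

Draw $i^\star\in[k]$ uniformly. Let $W_1=0$, let $w_1$ be uniform, and set $\zeta=\alpha$. In round $t$:

1. Run Algorithm 1 on $(W_tx_t,w_t)$ to get $y^1_t,\dots,y^k_t$, and play $y_t^{i^\star}$.
2. Observe $y_t$, set $\ell_{t,i}=L(y_t^i;y_t)$, and update $W_t$ as in Proposition 2.2.
3. Define $\tilde w\in\triangle^k$ by $\tilde w_i\propto w_{t,i}e^{\zeta\ell_{t,i}/M}$, and set $w_{t+1}=\arg\min_{w\in\triangle^k_m}\mathrm{KL}(w\|\tilde w)$.

None of $W_t$, $w_t$, and $\ell_t$ depends on $i^\star$. By (4), Proposition 2.2, and $1-\alpha\le(1-\alpha/2)^2$, any sequence of weights capped at $1/m$ satisfies
$$\sum_{t=1}^T\langle w_t,\ell_t\rangle\le(1-\alpha)\sum_{t=1}^TS_t(W_t)\le\Big(1-\frac\alpha2\Big)Q_T.\tag{5}$$
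The usual analysis of exponential weights transfers this bound to every large enough set of seeds.

**Proposition 4.1.** For any $\zeta\in(0,1]$, the update in Step 3 satisfies, for all $I\subseteq[k]$ with $|I|\ge m$,
$$\frac1{|I|}\sum_{i\in I}\sum_{t=1}^T\ell_{t,i}\le\frac1{1-\zeta/2}\sum_{t=1}^T\langle w_t,\ell_t\rangle+\frac M\zeta\ln\frac k{|I|}.$$

*Proof.* Let $u\in\triangle^k_m$ be uniform on $I$. The Pythagorean inequality for KL projections (Csiszár, 1975) gives $\mathrm{KL}(u\|w_{t+1})\le\mathrm{KL}(u\|\tilde w)$. Since $e^{\zeta s}\le1+(e^\zeta-1)s$ on $[0,1]$,
$$\mathrm{KL}(u\|w_{t+1})-\mathrm{KL}(u\|w_t)\le-\frac\zeta M\langle u,\ell_t\rangle+\frac{e^\zeta-1}M\langle w_t,\ell_t\rangle.$$
Sum over $t$, and use $\mathrm{KL}(u\|w_1)=\ln(k/|I|)$ and $(e^\zeta-1)/\zeta\le1/(1-\zeta/2)$. $\square$

**Theorem 4.2.** Let $k\ge m\ge m^*$. For every sequence, $T$, and $U$, Algorithm 2 satisfies
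$$\mathbb E\,\mathcal R_T(U)\le\frac{\kappa^2\|U\|_{\mathrm F}^2}{\lambda\alpha}.$$
Moreover, let $\delta\in(0,1)$ with $\delta\ge(m-1)/k$. For each $T$, with probability at least $1-\delta$,
$$\mathcal R_T(U)\le\frac1\alpha\Big(\frac{\kappa^2\|U\|_{\mathrm F}^2}\lambda+M\ln\frac1\delta\Big)\qquad\text{for all }U.$$

*Proof.* By (5) and Proposition 4.1, any set $I$ of at least $m$ seeds has average cumulative loss at most $Q_T+\frac M\alpha\ln\frac k{|I|}$. Taking $I=[k]$ proves the first claim.

Now let $I$ be the set of seeds whose cumulative loss exceeds $Q_T+\frac M\alpha\ln\frac1\delta$. If $|I|>\delta k$, then $|I|\ge m$ and $k/|I|<1/\delta$, which contradicts the bound on the average. $\square$

For $a\le1/2$, taking $m=\lceil2/a\rceil$ recovers the high-probability bound of Sakaue et al. (2024) within a factor of two, using $\lceil\log_2\frac2{a\delta}\rceil$ bits in total. Taking $m=m^*$ gives the fewest seeds possible, as we now show.

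**Theorem 4.3.** Let $a\le1/2$, and consider the sparsemax problem with $d=m^*$ classes. For any $m^*-1$ deterministic learners, $B>0$, and $T\ge B^2/\lambda^2$, there are a sequence and an estimator with $\|U\|_{\mathrm F}=B$ on which all of them have $\mathcal R_T(U)\ge B\sqrt T/\lambda$.

*Proof.* Take orthonormal inputs, and let $y_t$ be a class that none of the learners plays in round $t$. Each learner makes $T$ mistakes. Let $s=B/(\lambda\sqrt T)\le1$ and $U=\lambda s\sum_ty_tx_t^\top$.

The maximizer of $\langle\lambda sy_t,\cdot\rangle-\frac\lambda2\|\cdot\|_2^2$ over the affine hull of $\mathcal Y$ is $\mu=sy_t+(1-s)\mathbf 1/d$, which lies in the simplex. Since $1/d\ge a$,
$$S_t(U)=\frac\lambda2\|y_t-\mu\|_2^2=\frac{1-1/d}{1-a}(1-s)^2\le1-s.$$
Thus $\mathcal R_T(U)\ge sT$. $\square$

Hence fewer than $m^*$ seeds cannot give finite expected surrogate regret, whatever their distribution. With $k\ge m^*$ seeds, the adversary can attack the $m^*-1$ likeliest, whose total probability is at least $(m^*-1)/k$. This proves the first two rows of the table. Theorem 4.3 uses the generality of Assumption 2.1. Appendix B shows that at least $m^*-1$ equally likely seeds are needed even under the original assumptions of Sakaue et al. (2024).

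### 4.1 Almost-Sure Bounds

In Theorem 4.2, the exceptional seeds may change with $T$. This cannot be avoided, because an adversary can attack the seeds one after another. However, each attack must undo the credit that its victim has built up, so successive attacks take geometrically longer. The next theorem identifies how fast the supply of seeds must grow.

We call a problem *hard* if there are $\theta$ and $\tau>0$ such that every $y'\in\mathcal Y$ has a *response* $y\in\mathcal Y$ with
$$L(y';y)\ge S(\theta;y)+\tau.\tag{6}$$
Equivalently, no deterministic decoder keeps $L$ at most $S$ everywhere. For example, the two-class sparsemax problem with $a<1/2$ is hard, with $\theta=0$.

**Theorem 4.4.** Let $r(\cdot)$ be a budget.

1. If $\sum_t2^{-r(t)}/t<\infty$, some learner with budget $r$ satisfies, on every infinite sequence and with probability one,
$$\sup_{T,U}\Big\{\mathcal R_T(U)-\frac{\kappa^2\|U\|_{\mathrm F}^2}{\lambda\alpha}\Big\}<\infty.$$
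2. If the series diverges and the problem is hard, then for every learner with budget $r$ there are a sequence and an estimator $U$ such that $\limsup_T\mathcal R_T(U)/T>0$ for *every* realization of the bits.

The proof is in Appendix A. In particular, $\log_2\ln t+O(1)$ bits fail with certainty, whereas $(1+\varepsilon)\log_2\ln t$ bits succeed almost surely.

### 4.2 Adaptive Adversaries

An adaptive adversary can learn the seed from the learner's plays, so randomness cannot be reused.

**Theorem 4.5.** Against adaptive adversaries, $\lceil\log_2m^*\rceil$ bits per round suffice for finite expected surrogate regret. Conversely, suppose that a learner uses at most $r$ bits in $T$ rounds.

1. On a hard problem, an adaptive adversary forces $\mathbb E\,\mathcal R_T(U)\ge\tau T-Mr$ for a fixed $U$.
2. On the $d$-class sparsemax problem, an adaptive adversary forces $\mathbb E\,\mathcal R_T(0)\ge\frac{1/d-a}{1-a}T-\frac r{d\log_2d}$.

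*Proof.* Run Algorithm 2 with $k=m=2^{\lceil\log_2m^*\rceil}$, and redraw $i^\star$ in every round. The weights stay uniform, so the conditional expected loss is $\langle w_t,\ell_t\rangle$, and (5) gives the upper bound.

For the lower bounds, we use deterministic adversaries. Let $p_t$ be the conditional law of $\hat y_t$ given $\hat y_1,\dots,\hat y_{t-1}$, which the adversary can compute. The chain rule gives
$$\sum_t\mathbb EH(p_t)=H(\hat y_1,\dots,\hat y_T)\le r.$$
For claim 1, repeat one unit input $x$, take $U=\theta x^\top$, and respond to the likeliest output as in (6). Since $1-\max_yp_t(y)\le H(p_t)$, round $t$ contributes at least $\tau-MH(p_t)$ in conditional expectation.

For claim 2, let $y_t$ be the least likely class. Then $p_t$ is a mixture that gives weight $d\,p_t(y_t)$ to the uniform law. Concavity of $H$ gives $H(p_t)\ge p_t(y_t)\,d\log_2d$. Thus, for any fixed inputs,
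$$\mathbb E[\text{number of mistakes}]\ge T-\frac r{d\log_2d}.\tag{7}$$
It remains to subtract $\sum_tS_t(0)=\frac{1-1/d}{1-a}T$. $\square$

Taking $d=\lfloor1/(a\ln(1/a))\rfloor$ shows that the optimal worst-case rate is $(1+o(1))\log_2(1/a)$ bits per round as $a\to0$.

## 5 Improved Randomness Bounds for Online Multiclass Classification with Logistic Loss

Let $\mathcal Y=\{\mathrm e_1,\dots,\mathrm e_d\}$ with the 0-1 loss, and let $S(\theta;\mathrm e_i)=-\log_2(e^{\theta_i}/\sum_je^{\theta_j})$, as in Sakaue et al. (2024). This problem is not hard in the sense of (6), since $S\ge1$ whenever the top-scoring class is wrong. Put
$$G=\frac B{\sqrt2\ln2},\qquad\mathcal R_T^B=\sup_{\|U\|_{\mathrm F}\le B}\mathcal R_T(U).$$
We reduce the problem to guessing a sequence of signs, by means of a perceptron that sometimes plays its second choice.

**Algorithm 3: Perceptron with signs $\sigma_1,\sigma_2,\dots\in\{\pm1\}$**

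Let $W_1=0$. In round $t$:

1. Let $i$ and $j$ index the largest and second-largest entries of $\theta=W_tx_t$. Call the round *close* if $\theta_i-\theta_j\le1$. Any close round may be declared a *coin round*.
2. In the $n$th coin round, set $\mathcal C=\{\mathrm e_i,\mathrm e_j\}$, and play $\mathrm e_i$ if $\sigma_n=1$ and $\mathrm e_j$ otherwise. In all other rounds, set $\mathcal C=\{\mathrm e_i\}$ and play $\mathrm e_i$.
3. Let $\mu_t$ be the mean of the set $\mathcal C_t=\mathcal C\cup\{y_t\}$, and set $W_{t+1}=W_t+2(y_t-\mu_t)x_t^\top$.

In the $n$th coin round, let $z_n=1$ if $y_t=\mathrm e_i$, let $z_n=-1$ if $y_t=\mathrm e_j$, and let $z_n=0$ otherwise. The *credit* of that round is $(1+\sigma_nz_n)/2\ge0$.

**Lemma 5.1.** If the first $T$ rounds include $N$ close rounds and $N'$ coin rounds, then
$$\mathcal R_T^B\le G\sqrt{N+N'}-\sum_{n=1}^{N'}\frac{1+\sigma_nz_n}2.$$

*Proof.* The Fenchel–Young inequality at $\mu_t$ gives $S_t(U)\ge\log_2|\mathcal C_t|+\langle Ux_t,\mu_t-y_t\rangle/\ln2$. Summing over $t$ and applying Cauchy–Schwarz,
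$$\mathcal R_T^B\le\frac{B\|W_{T+1}\|_{\mathrm F}}{2\ln2}+\sum_t\big(L(\hat y_t;y_t)-\log_2|\mathcal C_t|\big).$$
The summand vanishes outside coin rounds. In a coin round, it equals minus the credit if $z_n\ne0$, and equals $1-\log_23<-1/2$ if $z_n=0$.

The increase of $\|W_t\|_{\mathrm F}^2$ in round $t$ is at most $4\langle\theta,y_t-\mu_t\rangle+4(1-1/|\mathcal C_t|)$.

- Outside coin rounds, a correct prediction contributes $0$. A mistake contributes at most $2(\theta_j-\theta_i)+2$, which is at most $2$ and is negative unless the round is close.
- A coin round contributes at most $2(\theta_i-\theta_j)+2\le4$ if $z_n\ne0$, and at most $8/3$ if $z_n=0$.

Therefore $\|W_{T+1}\|_{\mathrm F}^2\le2(N+N')$. $\square$

**Theorem 5.2.** For every $d\ge2$, suitable choices of coin rounds and signs achieve each of the following, simultaneously for all $B$.

1. With one bit, $\mathbb E\,\mathcal R_T^B\le G^2=B^2/(2\ln^22)$.
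2. With $r$ bits, for each $T$, $\mathcal R_T^B\le2G^2+2^r/4$ with probability at least $1-2^{-r}$.
3. With any budget satisfying $\sum_{t\ge2}2^{-r(t)}/(t\ln t)<\infty$, we have $\sup_T\mathcal R_T^B<\infty$ almost surely.
4. With $r$ bits against an adaptive adversary, $\mathbb E\,\mathcal R_T^B\le\max\{G\sqrt T-r/2,\,0\}+G^2$.

*Proof.* In claims 1–3, every close round is a coin round. Then $W_t$, $N$, and $z_n$ do not depend on the signs.

*Claim 1.* Let all $\sigma_n$ equal one random sign. Lemma 5.1 gives $\mathbb E\,\mathcal R_T^B\le G\sqrt{2N}-N/2\le G^2$.

*Claim 2.* Let $k=2^r$, and repeat a uniformly random row of the $k\times k$ Hadamard matrix periodically. Two distinct rows disagree in at least $(N-k)/2$ of the first $N$ positions, and their credits sum to $1$ at each such position. Hence at most one row has total credit below $(N-k)/4$. For every other row,
$$\mathcal R_T^B\le G\sqrt{2N}-(N-k)/4\le2G^2+k/4.$$

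*Claim 3.* Split the coin rounds into blocks of lengths $n_j=\lceil2^{(3/2)^j}\rceil$. In block $j$, use the signs of claim 2 with the first $r_j$ bits, where $r_1=0$ and $r_j=\min\{r(n_{j-1}),j\}$. This respects the budget. A completed block has credit below $(n_j-2^j)/4$ with probability at most $2^{-r_j}$. These probabilities are summable by (8) in Appendix A, so almost surely this happens only finitely often.

If $N$ stays bounded, Lemma 5.1 proves the claim. Otherwise, during block $j+1$ we have $\sqrt N\le\sqrt{(j+1)n_{j+1}}=o(n_j)$. The credit of block $j$ then makes the bound of Lemma 5.1 negative for all large $j$.

*Claim 4.* Use fresh signs in the first $r$ close rounds, so that $N'=\min\{N,r\}$. Each $z_n$ is chosen without knowledge of $\sigma_n$, and hence $\mathbb E\sum_{n\le N'}\sigma_nz_n=0$. It remains to bound $G\sqrt{N+N'}-N'/2$.

If $N\le r$, this is at most $G^2$. Otherwise it is at most $G\sqrt{T+r}-r/2$. With $u=\max\{G\sqrt T,r/2\}$, we have $G^2(T+r)\le u^2+2G^2u\le(u+G^2)^2$, which gives the claim. $\square$

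**Difference from Sakaue et al. (2024).** Their bound for this problem is $\|U\|_{\mathrm F}^2/(2(1-\ln2)\ln2)\approx2.35\|U\|_{\mathrm F}^2$, with fresh randomness in each round. Claim 1 has coefficient about $1.04$. Its learner flips one coin at the start, and on tails plays the runner-up in every close round.

The amounts of randomness in Theorem 5.2 cannot be reduced. The following is proved in Appendix C.

**Theorem 5.3.** Let $d=2$ and $B>0$.

1. For every $T$ and every learner with $r\ge0$ bits, some sequence gives $\mathcal R_T^B\ge G\sqrt T-G^2$ with probability at least $2^{-r}$.
2. If $\sum_{t\ge2}2^{-r(t)}/(t\ln t)=\infty$, then for every learner with budget $r$, some sequence gives $\sup_T\mathcal R_T^B=\infty$ for every realization of the bits.
3. For every $T$ and every learner with $r$ bits, an adaptive adversary forces $\mathbb E\,\mathcal R_T^B\ge G\sqrt T-r/2-G^2$.

Thus, for two classes and $r\le2G\sqrt T$, the minimax surrogate regret against an adaptive adversary is $G\sqrt T-r/2$ up to an additive $G^2$. Each random bit is worth half a mistake. We do not claim matching lower bounds for fixed $d\ge3$.

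## A Proof of Theorem 4.4

Since $r$ is non-decreasing, the integral test and a change of variables give, for every $q>1$,
$$\sum_t\frac{2^{-r(t)}}t<\infty\iff\sum_j2^{-r(\lceil q^j\rceil)}<\infty,\qquad\sum_{t\ge2}\frac{2^{-r(t)}}{t\ln t}<\infty\iff\sum_j2^{-r(\lceil2^{q^j}\rceil)}<\infty.\tag{8}$$

### A.1 Sufficiency

Choose $q=1+\zeta$ with $\zeta\in(0,1]$ and $q^3(1-\alpha/2)\le1$. Convergence of the series implies $r(t)\to\infty$. Run OGD throughout, and play arbitrarily in the finitely many rounds with $2^{r(t)}<m$.

Divide the remaining rounds into epochs $j=1,2,\dots$. Epoch $j$ starts in round $t_j$ and uses $k_j=2^{\min\{r(t_j),\,j+m\}}\ge m$ seeds. The learner follows the seed named by its first $\log_2k_j$ bits. The weights restart from uniform and are updated as in Algorithm 2 with parameter $\zeta$. The epoch ends once its total weighted loss $\sum\langle w_t,\ell_t\rangle$ reaches $Mq^j$.

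The epochs do not depend on the bits. A completed epoch $j$ lasts at least $q^j$ rounds, so $t_{j+1}\ge q^j$, and (8) gives $\sum_j1/k_j<\infty$.

The weighted loss of epoch $j$ is at most $M(q^j+1)$, even if the epoch never ends. By Proposition 4.1 and $1/(1-\zeta/2)\le q$, any $m$ seeds have average loss in this epoch at most
$$E_j=qM(q^j+1)+(M/\zeta)\ln k_j.$$
Hence every seed loses at most $mE_j$, and at most $m-1$ seeds lose more than $E_j$. Also, $E_j\le Mq^{j+2}$ for large $j$, since $\ln k_j=O(j)$. By the Borel–Cantelli lemma, almost surely the learner's loss is at most $Mq^{j+2}$ in all but finitely many epochs, and it is finite in the others.

So there is an almost surely finite $Z$ such that, whenever $T$ lies in epoch $J$,
$$\sum_{t\le T}L(\hat y_t;y_t)\le Z+\sum_{j=1}^JMq^{j+2}=Z+Mq^3+q^3\sum_{j=1}^{J-1}Mq^j.$$
The last sum is at most the weighted loss of the completed epochs, which is at most $(1-\alpha/2)Q_T$ by (5). The cumulative loss is therefore at most $Z+Mq^3+Q_T$ for all $T$. $\square$

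### A.2 Necessity

**Lemma A.1.** Let $r_1\le r_2\le\cdots$ be non-negative integers with $\sum_j2^{-r_j}=\infty$. There are strings $\omega_j\in\{0,1\}^{r_j}$ such that every infinite bit string extends $\omega_j$ for infinitely many $j$.

*Proof.* Work in passes. Within a pass, let $\omega_j$ be any string of length $r_j$ that extends no earlier string of the pass. This is possible as long as the sum of $2^{-r_i}$ over the pass is below $1$. The strings of a pass are prefix-free, so that sum never exceeds $1$. By divergence, it equals $1$ after finitely many steps. Every infinite string then has a prefix in the pass, and we start a new one. $\square$

Take $\theta$ and $\tau$ from (6), repeat one unit input $x$, and let $U=\theta x^\top$. Let $s=\max_yS(\theta;y)$, and pick an integer $q\ge2$ with $(q-1)\tau>s$. By (8), Lemma A.1 applies to $r_j=r(q^j)$.

Choose $y_1$ arbitrarily. For $q^{j-1}<t\le q^j$, simulate the learner with bits $\omega_j$ on the sequence built so far, and let $y_t$ be the response to its prediction. This defines a fixed sequence. Whenever the actual bits extend $\omega_j$,
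$$\mathcal R_{q^j}(U)\ge(q^j-q^{j-1})\tau-q^{j-1}s=q^j\cdot\frac{(q-1)\tau-s}q.$$
For every bit string, this happens infinitely often. $\square$

## B Lower Bound under the Original Assumptions

The two-class sparsemax problem satisfies the assumptions of Sakaue et al. (2024) with $\gamma=1/\sqrt2$ and $\nu=\sqrt2$. Their gap $1-4\gamma/(\lambda\nu)$ is then exactly $a$.

**Proposition B.1.** On this problem, every learner with $k\le1/a-2$ equally likely seeds has expected surrogate regret $\Omega(T)$ against a fixed estimator on some sequence.

*Proof.* Let $j=\lfloor k/2\rfloor$, $u=\sqrt{(j+1)/k}$, and $v=\sqrt{(k-j)/k}$. Then $u^2+v^2=1+1/k$ and $2uv\ge\sqrt{1+2/k}>1+\frac1{k+1}$. Since $a\le1/(k+2)$,
$$(u+v)^2>2\Big(1+\frac1{k+1}\Big)\ge\frac2{1-a}=\lambda.$$
Repeat one unit input $x$, and take $U$ with $Ux=\theta=\frac\lambda{u+v}(u,v)^\top$. With $c=\lambda/(u+v)^2<1$, we have $S(\theta;\mathrm e_2)=cu^2$ and $S(\theta;\mathrm e_1)=cv^2$.

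If at least $j+1$ seeds play $\mathrm e_1$, choose the label $\mathrm e_2$, so that the expected loss is at least $u^2$. Otherwise choose $\mathrm e_1$, so that it is at least $v^2$. Each round contributes at least $(1-c)\min\{u^2,v^2\}>0$. $\square$

## C Proof of Theorem 5.3

All inputs are orthonormal. Given any $n$ labeled rounds, the estimator $U=\frac B{\sqrt{2n}}\sum_t(2y_t-\mathbf 1)x_t^\top$ has norm $B$ and favors the true class by $u=B\sqrt{2/n}$ in each of them. Since $\ln(1+e^{-u})\le\ln2-u/2+u^2/8$, these rounds satisfy
$$S_t(U)\le1\quad\text{for each }t,\qquad\sum_tS_t(U)\le n-G\sqrt n+G^2.\tag{9}$$

*Claim 1.* Fix one bit string, and label each round against the prediction made with it. With probability at least $2^{-r}$, the learner makes $T$ mistakes. Apply (9) with $n=T$.

*Claim 2.* Let $T_0=0$ and $T_j=2^{4^j}$ for $j\ge1$. By (8), Lemma A.1 applies to $r_j=r(T_j)$. In the block $T_{j-1}<t\le T_j$, label against the prediction made with $\omega_j$. Build $U$ block by block as above, with norm $2^{-j}B$ on block $j$, so that $\|U\|_{\mathrm F}\le B$. Whenever the actual bits extend $\omega_j$, (9) gives
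$$\mathcal R_{T_j}(U)\ge2^{-j}G\sqrt{T_j-T_{j-1}}-G^2-T_{j-1}.$$
The right-hand side tends to infinity because $T_{j-1}\le T_j^{1/4}$. Every bit string extends $\omega_j$ for infinitely many $j$, which proves the claim.

*Claim 3.* By (7) with $d=2$, an adaptive adversary forces at least $T-r/2$ mistakes in expectation. Apply (9) with $n=T$ to the realized labels. $\square$
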